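\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hy}[1]{$(\mathcal{H}.#1)$}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ran}{ran}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Reachable laws and fractional Fisher information]{Reachable Output Laws of Time-dependent Neutral Equations Driven by a Fractional Brownian Motion, and Fractional Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

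\begin{abstract}
We determine the laws that adapted controls of finite mean energy can give to a finite-dimensional output of a non-autonomous neutral functional differential equation with additive fractional noise. We assume Lipschitz nonlinearities, a contractive neutral term, and delays that do not vanish at the final time. Near that time, the prediction error of the noise and the control Gramian must follow power laws, with the same ratio in all output directions. Up to constants and a second moment, the minimal energy is then zero, an entropy, or a fractional Fisher information, according as the control is stronger than, comparable to, or weaker than the noise. For a fully actuated system in $\R^n$ with nondegenerate noise and Hurst parameter $\frac17<H<\frac12$, a law is reachable if and only if it has a finite second moment and a density whose square root lies in the $L^2$ Sobolev space of order $\frac1{2H}-1$. Underactuated systems and a heat equation provide examples with $H>\frac12$.
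\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Controllability in law. Adapted controls. Neutral stochastic functional differential equations. Fractional Brownian motion. Fisher information.

\section{Introduction}

The first question about a control system is where it can be sent. If the system is noisy and the controller sees only the past of the noise, it is natural to ask for a set of probability laws. For $dx=u\,dt+dW$, $x(0)=0$, with $W$ a Brownian motion, the answer goes back to F\"ollmer \cite{Fol} and Dai Pra \cite{DP}. The least mean energy needed to give $x(T)$ a law $\mu$ is twice the relative entropy of $\mu$ with respect to the law of $W(T)$. This identity underlies the control-theoretic study of Schr\"odinger bridges.

Systems with memory are often modelled by neutral equations driven by a fractional Brownian motion (fBm). Lakhel \cite{Lak} studied their controllability for time-dependent generators and $H>\frac12$; see also \cite{Lak2}, and \cite{BM} for $H<\frac12$. The control used in \cite{Lak} contains a Wiener integral over the whole of $[0,T]$, so it depends on the future of the noise. This leaves open what an adapted control can achieve. The Brownian argument does not transfer: for $H\ne\frac12$, Girsanov's theorem measures a drift in a Cameron--Martin norm which is not its energy.

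We take up this question for the equation of \cite{Lak},
\begin{equation}\label{eq1}
\left\{\begin{aligned}
&d[x(t)+g(t,x(t-r(t)))]\\
&\qquad=[A(t)x(t)+f(t,x(t-\rho(t)))+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\quad 0\le t\le T,\\
&x(t)=\varphi(t),\quad -\tau\le t\le 0,
\end{aligned}\right.
\end{equation}
with $H\in(0,1)$. The state, the control and the noise take values in real separable Hilbert spaces $X$, $\mathcal U$ and $Y$, and the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous. We want to prescribe the law of $\Lambda x(T)$, where $\Lambda:X\to\R^n$ is bounded and linear. The choice $X=\R^n$, $\Lambda=I$ gives the whole state.

The nonlinearities are Lipschitz, $g$ is a contraction, $r(T)>0$, and either $\rho(T)>0$ or $f$ acts through $B$. Suppose that, in the last $h$ units of time, the unpredictable part of the noise moves the $i$th output by about $h^{\alpha_i}$, while a control of unit energy moves it by about $h^{\alpha_i+\theta}$. Theorem \ref{main} states that the reachable laws are, among those with a finite second moment,
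\begin{itemize}
\item all laws, if $\theta<0$;
\item the laws of finite entropy, if $\theta=0$;
\item the laws of finite fractional Fisher information of order $(\theta/\alpha_i)_i$, if $\theta>0$.
\end{itemize}
It also gives matching upper and lower bounds for the minimal energy. The third case is the main contribution. No positivity or smoothness of the target is assumed in advance. For $dx=u\,dt+dB^H$ it shows, for instance, that the classical Fisher information plays at $H=\frac14$ the part that entropy plays at $H=\frac12$.

We know of no earlier description of the reachable laws under fractional noise. Two lines of work are closest. For Brownian noise that does not enter through the control channel, Chen, Georgiou and Pavon \cite{CGP} showed that controllable linear systems reach every nondegenerate Gaussian law, and \cite{BECH} treats non-Gaussian targets computationally. On the side of necessary conditions, the method of Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR} derives Besov regularity of a density by freezing the drift shortly before time $T$. It was applied to fractional noise in \cite{OT,AGRT}. For $H<\frac12$ and a drift in $L^2_tL^\infty_x$, \cite[Theorem 1.2]{AGRT} gives a density in $B^{\eta}_{1,\infty}$ for $0<\eta<\frac1{2H}-1$. Our necessary condition starts from the same freezing idea. It reaches the endpoint exponent, holds for the square root of the density, and is also sufficient. Sufficiency is proved by an approximate deconvolution of the target that preserves positivity, followed by a sequence of optimal transport maps.

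The theorem requires the same $\theta$ in all output directions. This fails for the whole state of an underactuated system with nondegenerate noise. For such systems, under a rank condition, we find the sharp order of regularity that guarantees reachability, and all reachable laws of the least controllable component. We do not describe all reachable joint laws.

Section 2 collects the facts we need on evolution families, fBm and information functionals. Section 3 states and proves the controllability result. Section 4 applies it to finite-dimensional systems and to a neutral heat equation.

\section{Preliminaries}

Positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$; for symmetric matrices this is meant in the sense of quadratic forms. The density of $\mathcal N(0,\Sigma)$ is $\gamma_\Sigma$, the canonical basis of $\R^n$ is $(e_i)$, the Fourier transform is unitary, and $W^{s,2}$ is the $L^2$ Sobolev space of order $s$.

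\subsection{Evolution families}
We suppose that $A(\cdot)$ generates an evolution family $\{U(t,s):0\le s\le t\le T\}$ on $X$. We use only that these operators are uniformly bounded and strongly continuous in $(t,s)$, with $U(s,s)=I$ and $U(t,s)U(s,s')=U(t,s')$. Sufficient conditions are given in \cite{Pazy}.

\subsection{Fractional Brownian motion}
Let $Q$ be a positive injective trace class operator on $Y$. We put $B^H=Q^{1/2}\beta^H$, where the coordinates of the cylindrical process $\beta^H$ in an eigenbasis of $Q$ are independent real fBm's. Let $\F_0$ be independent of $B^H$, and let $\F_t$ be the completed $\sigma$-field generated by $\F_0$ and $\{B^H(s):s\le t\}$.

Put $\eta=0$ if $H\ge\frac12$, and fix $\eta\in(\frac12-H,1)$ otherwise. A function with values in a Hilbert space is called \emph{regular} if it is of class $C^\eta$. For a regular $Y$-valued function $\phi$, the Wiener integral satisfies (see \cite[Chapter 5]{Nua})
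\begin{equation}\label{wiener}
\E\Big|\int_0^1\langle\phi(t),d\beta^H(t)\rangle\Big|^2\le C\|\phi\|_{C^\eta}^2 .
\end{equation}
The next lemma is a form of local nondeterminism.

\begin{lemma}\label{lnd}
Let $l_1,\dots,l_n\ge0$ be integers and let $c_1,\dots,c_n:[0,T]\to Y$ be regular. Suppose that, for each $l$, the vectors $c_i(T)$ with $l_i=l$ are linearly independent. Put $M_i=\int_0^T(T-t)^{l_i}\langle c_i(t),d\beta^H(t)\rangle$. Then, for small $h$,
\[
\Cov\big(M-\E[M|\F_{T-h}]\big)\asymp\diag\big(h^{2(H+l_i)}\big).
\]
\end{lemma}

\begin{proof}
The integral over $[0,T-h]$ is $\F_{T-h}$-measurable. By scaling and \eqref{wiener}, the remaining integral, divided by $h^{H+l_i}$, differs by $o(1)$ in $L^2(\Omega)$ from
\[
M_i^h=h^{-H-l_i}\int_{T-h}^T(T-t)^{l_i}\langle c_i(T),d\beta^H(t)\rangle .
\]
The law of $M^h$ does not depend on $h$, which gives the upper bound.

For the lower bound we may use the representation \cite{MV}
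\[
\beta^H(t)=c\int_{\R}\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]\,dW(s),
\]
since the prediction error depends only on the law of $\beta^H$. After an integration by parts if $l_i\ge1$, the part of $M_i^h$ built from the increments of $W$ after $T-h$ is a fixed positive multiple of
\[
h^{-H-l_i}\int_{T-h}^T(T-s)^{l_i+H-1/2}\langle c_i(T),dW(s)\rangle .
\]
These variables are independent of $\F_{T-h}$ and of the rest of $M^h$. Their covariance is the Gram matrix in $L^2(0,1;Y)$ of the functions $t^{l_i+H-1/2}c_i(T)$, which are linearly independent.
\end{proof}

\subsection{Transport and information}
For probability measures on $\R^n$, we write $M_2(\mu)=\int|y|^2d\mu$, and we denote by $\mathcal W_2$ the quadratic Wasserstein distance. The relative entropy is $\Ent(\mu|\nu)$, and $\Ent(\mu)=\Ent(\mu|\gamma_I)$. We use three known results on measures with finite second moments.
\begin{itemize}
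\item[(T1)] If $\mu$ has a density, some Borel map $\mathcal T$ sends $\mu$ to $\nu$ and satisfies $\int|\mathcal T(y)-y|^2d\mu=\mathcal W_2^2(\mu,\nu)$ \cite{Bre}.
\item[(T2)] If $m>0$ and $\tilde m$ are probability densities and $m-\tilde m=\dv F$ in the sense of distributions, then $\mathcal W_2^2(m,\tilde m)\le4\int|F|^2/m$ \cite{Pey}.
\item[(T3)] In any dimension, the increasing triangular (Knothe--Rosenblatt) map $\mathcal T$ from $\gamma_I$ to $\nu$ satisfies $\int|\mathcal T(y)-y|^2\gamma_I\,dy\le2\Ent(\nu)$ \cite{Tal,BKM}.
\end{itemize}

\begin{definition}
Let $s=(s_1,\dots,s_n)\in(0,\infty)^n$, and fix an integer $N\ge3$ with $N>\max s_i$. If $\mu$ has density $p$, put
\[
\omega_i(t)=\int_{\R^n}\big|p^{\frac1{2N}}(y+te_i)-p^{\frac1{2N}}(y)\big|^{2N}dy\le2 .
\]
The \emph{fractional Fisher information} of order $s$ is
\begin{equation}\label{Is}
\mathcal I_s(\mu)=\sum_{i=1}^n\int_{\R^n}|\xi_i|^{2s_i}\big|\widehat{\sqrt p}(\xi)\big|^2d\xi+\sum_{i=1}^n\int_0^1\frac{\omega_i(t)}{t^{1+2s_i}}\,dt .
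\end{equation}
If $\mu$ has no density, $\mathcal I_s(\mu)=\infty$. A scalar order $s$ stands for $(s,\dots,s)$.
\end{definition}

Our results hold for every such $N$. The second sum in \eqref{Is} restricts the way in which $p$ approaches zero. The following auxiliary lemma, in the spirit of the root estimates of \cite{LV,Mir}, shows that this sum is redundant at low orders.

\begin{lemma}\label{roots}
If $\max s_i<\frac52$, the second sum in \eqref{Is} is at most a constant times one plus the first.
\end{lemma}

\begin{proof}
By Fubini's theorem it suffices to show, for $n=1$ and $p=\psi^2$ with any $\psi\ge0$ in $L^2(\R)$, that $\int_0^1\omega(t)t^{-1-2s}dt\le C\|\psi\|^2_{W^{s,2}}$. Put $\Phi(a,b)=|a_+^{1/N}-b_+^{1/N}|^{2N}$. Then $\Phi(a,b)\le|a-b|^2$, and hence
\begin{equation}\label{phi}
\Phi(a,b)\le C\big(\Phi(a',b')+|a-a'|^2+|b-b'|^2\big).
\end{equation}
Let $I=[-2,4]$. We claim that, for polynomials $P$ of degree at most two and $0<t\le1$,
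\begin{equation}\label{quad}
\int_0^1\Phi(P(y+t),P(y))\,dy\le Ct^5\iint_{I\times I}\Phi(P(y),P(z))\,dy\,dz+C\int_IP_-^2 .
\end{equation}
By homogeneity and compactness, it is enough to prove this near each $P_0$ with $\sup_I|P_0|=1$.

If $P_0$ takes a negative value on $I$, the last term is bounded below. If $P_0\equiv1$, the left side is at most $C(t\sup_I|P'|)^{2N}$, and the double integral is at least $c\sup_I|P'|^{2N}$. In the other cases the double integral is bounded below. If $P_0>0$ on $[0,2]$, the left side is at most $Ct^{2N}$, and we are done.

There remains the case where $P_0$ has a double zero in $[0,2]$. Then $P=a(y-y_0)^2+b$, with $a\asymp1$, $y_0\in[-1,3]$ and $b$ small. Let $\lambda=\max(t,\sqrt{b_-})$ and let $C_1$ be large. For $|y-y_0|\le C_1\lambda$ the integrand is at most $C\lambda^4$. Elsewhere $P\ge c|y-y_0|^2$ on $[y,y+t]$, and the mean value theorem bounds the integrand by $Ct^{2N}|y-y_0|^{4-2N}$. As $2N>5$, the left side is at most $C\lambda^5$. Since $b_-^{5/2}\le C\int_IP_-^2$, this proves \eqref{quad}.

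Apply \eqref{quad} on each $I+k$, $k\in\mathbb Z$, to the best quadratic approximation $P$ of $\psi$ in $L^2(I+k)$. We have $P_-\le|\psi-P|$. Splitting $\psi$ at frequency one shows that the squared approximation errors add up to at most $C\int\min(1,\xi^6)|\hat\psi|^2$. Let $\bar\omega(t)=\sup_{0<t'\le t}\omega(t')$, so that $\bar\omega(6)\le6^{2N}\bar\omega(1)$. Using \eqref{phi}, summing over $k$ and rescaling, we get
\[
\bar\omega(t\varepsilon)\le Ct^5\,\bar\omega(\varepsilon)+C\int\min\big(1,(\varepsilon\xi)^6\big)|\hat\psi|^2d\xi,\qquad\varepsilon>0 .
\]
Fix $t<1$ with $Ct^{5-2s}\le\frac12$. Take $\varepsilon=t^j$, multiply by $t^{-2s(j+1)}$, and sum over $0\le j\le j_0$. Absorbing the first term and letting $j_0\to\infty$ gives $\sum_jt^{-2sj}\bar\omega(t^j)\le C\|\psi\|^2_{W^{s,2}}$.
\end{proof}

The last lemma is the key to the necessary condition. For a smooth density $p>0$ and $e\in\R^n$, let
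\[
J_e(p)=\sum_{k=1}^N\int\Big|\frac{\partial_e^kp}{p}\Big|^{2N/k}p\,dy .
\]

\begin{lemma}\label{stab}
There is $K=K(n,N)$ with the following property. Let $G\sim\mathcal N(0,\Sigma)$, $\Sigma>0$, be independent of a pair $(V,a)$ of random vectors. Let $p$ and $\tilde p$ be the densities of $V+G$ and $V+a+G$, and let $\delta=\E|\Sigma^{-1/2}a|^2$. Then
\begin{gather*}
\|\sqrt{\tilde p}-\sqrt p\|_{L^2}^2\le K\delta,\qquad J_e(p)\le K|\Sigma^{-1/2}e|^{2N},\\
J_e(\tilde p)\le KJ_e(p)+K|\Sigma^{-1/2}e|^{2N}\delta .
\end{gather*}
\end{lemma}

\begin{proof}
By a linear change of variables and homogeneity in $e$, we may take $\Sigma=I$ and $e=e_1$. Write $\gamma=\gamma_I$, $\partial=\partial_{e_1}$ and
\[
\Theta_p=\sum_{k=1}^N\Big|\frac{\partial^kp}p\Big|^{2N/k},\qquad
d=\sum_{k=0}^N\frac{|\partial^k(\tilde p-p)|^2}{p+\tilde p},\qquad \Xi=p\Theta_p+d .
\]

We first show that $\int d\le C\delta$. Since $p=\E\gamma(\cdot-V)$ and $\tilde p=\E\gamma(\cdot-V-a)$, the Cauchy--Schwarz inequality reduces this to $V=0$ and deterministic $a$. For $|a|\ge1$ we use $\int d\le4\sum_k\int|\partial^k\gamma|^2/\gamma$. For $|a|\le1$ we use $|\partial^k\gamma(y-a)-\partial^k\gamma(y)|\le C|a|e^{2|y|}\gamma(y)$. The first assertion follows, because $(\sqrt{\tilde p}-\sqrt p)^2\le d$.

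Let $\mathcal S$ be convolution in $y_1$ with the standard one-dimensional Gaussian. Each $\partial^k\gamma/\gamma$ is a polynomial in $y_1$, whereas $\mathcal S\gamma/\gamma=2^{-1/2}e^{y_1^2/4}$. Jensen's inequality therefore gives
\begin{equation}\label{jensen}
p\Theta_p\le C\,\mathcal Sp,\qquad \tilde p\,\Theta_{\tilde p}\le C\,\mathcal S\tilde p .
\end{equation}
This proves the second assertion.

For the third, let $O=\{\Theta_p\le1,\ d\le(p+\tilde p)/9\}$. Wherever $d\le(p+\tilde p)/9$, we have $p/2\le\tilde p\le2p$, and $z_k=|\partial^k(\tilde p-p)|/\tilde p$ satisfies $z_k\le1$ and $\tilde pz_k^2\le3d$. There we also have $|\partial^k\tilde p|/\tilde p\le2|\partial^kp|/p+z_k$. Since $2N/k\ge2$, it follows that
\begin{equation}\label{onO}
\tilde p\,\Theta_{\tilde p}\le C\,\Xi\quad\text{and}\quad|\partial\tilde p|\le3\tilde p\qquad\text{on }O .
\end{equation}
Outside $O$ we have $p+\tilde p\le9\,\Xi$, and so
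\[
|\partial\tilde p|\le p+p\Theta_p+\sqrt{d(p+\tilde p)}\le C\,\Xi .
\]
Thus $|\partial\tilde p|\le3\tilde p+C\,\Xi$ everywhere. By Gronwall's lemma,
\[
\tilde p(y+te_1)\le e^{3|t|}\Big(\tilde p(y)+C\int_{-|t|}^{|t|}\Xi(y+t'e_1)\,dt'\Big).
\]
Integrate in $t$ against the Gaussian, and in $y$ over the complement of $O$, where $\tilde p\le9\,\Xi$. This gives $\int_{\R^n\setminus O}\mathcal S\tilde p\le C\int\Xi$. With \eqref{jensen} and \eqref{onO}, we obtain $J_e(\tilde p)\le C\int\Xi\le C(J_e(p)+\delta)$.
\end{proof}

\section{Controllability Result}

A control is \emph{admissible} if it is $(\F_t)$-progressively measurable and its energy $\E\int_0^T\|u(t)\|^2dt$ is finite. We write $Z(t)=\int_0^tU(t,s)\sigma(s)\,dB^H(s)$, where $\sigma$ is deterministic and takes values in the $Q$-Hilbert--Schmidt operators from $Y$ to $X$.

\begin{definition}
A \emph{mild solution} of \eqref{eq1} is an adapted process $x\in C([-\tau,T];L^2(\Omega;X))$, equal to $\varphi$ on $[-\tau,0]$, such that for $0\le t\le T$
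\begin{align*}
x(t)={}&U(t,0)\big[\varphi(0)+g(0,\varphi(-r(0)))\big]-g(t,x(t-r(t)))+Z(t)\\
&+\int_0^tU(t,s)\big[f(s,x(s-\rho(s)))-A(s)g(s,x(s-r(s)))+Bu(s)\big]ds .
\end{align*}
\end{definition}

\begin{definition}
A probability measure $\mu$ on $\R^n$ is \emph{reachable} if some admissible control gives $\Lambda x(T)$ the law $\mu$. We denote by $\En(\mu)$ the infimum of the energies of such controls, with $\En(\mu)=\infty$ if there is none.
\end{definition}

Put $b(t)=\Lambda U(T,t)B$. The noise and the control will be compared through the prediction error and a Gramian:
\[
\Sigma(h)=\Cov\big(\Lambda Z(T)-\E[\Lambda Z(T)|\F_{T-h}]\big),\qquad
\Gamma(h)=\int_{T-h}^{T-h/2}b(t)b(t)^*dt .
\]
Our assumptions are the following.
\begin{itemize}
\item[\Hy1] $B:\mathcal U\to X$ is bounded, $\varphi\in C([-\tau,0];L^2(\Omega,\F_0;X))$, and $Z$ is well defined and mean-square continuous.
\item[\Hy2] The maps $f(t,x)$, $g(t,x)$ and $A(t)g(t,x)$ from $[0,T]\times X$ to $X$ are continuous, and Lipschitz in $x$ uniformly in $t$. The Lipschitz constant of $g$ is less than one.
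\item[\Hy3] $r(T)>0$. Moreover, either $\rho(T)>0$, or $f=Bf_0$ with $f_0:[0,T]\times X\to\mathcal U$ continuous and uniformly Lipschitz in $x$.
\item[\Hy4] There are $\alpha_1,\dots,\alpha_n>0$ such that $\Sigma(h)\asymp D(h)^2$ for small $h$, where $D(h)=\diag(h^{\alpha_i})$.
\item[\Hy5] There is $\theta\in\R$ such that $\Gamma(h)\asymp h^{2\theta}D(h)^2$ for small $h$.
\end{itemize}

The condition on $Z$ holds if $H\ge\frac12$ and $\sigma$ is bounded and measurable. By \eqref{wiener}, it also holds if $\dim X<\infty$, $A$ is continuous and $\sigma$ is regular. Under \Hy1 and \Hy2, the right side of the mild equation is a contraction for the norm $\sup_te^{-\lambda t}\|x(t)\|_{L^2(\Omega)}$ when $\lambda$ is large. Hence each admissible control has a unique mild solution, $x(t)$ depends only on $u|_{[0,t]}$, and
\begin{equation}\label{apriori}
\sup_{t\le T}\E\|x(t)\|^2\le C\Big(1+\E\int_0^T\|u\|^2dt\Big).
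\end{equation}

We can now state the main theorem.

\begin{theorem}\label{main}
Suppose that \Hy1--\Hy5 hold. For a probability measure $\mu$ on $\R^n$, let
\[
\mathcal R(\mu)=1+M_2(\mu)+
\begin{cases}
0,&\theta<0,\\
\Ent(\mu),&\theta=0,\\
\mathcal I_s(\mu)\quad\text{with } s_i=\theta/\alpha_i,&\theta>0 .
\end{cases}
\]
There are $c,C>0$, independent of $\mu$, such that
\begin{equation}\label{twosided}
c\,\mathcal R(\mu)\le1+\En(\mu)\le C\,\mathcal R(\mu).
\end{equation}
In particular, $\mu$ is reachable if and only if $\mathcal R(\mu)<\infty$. The left inequality needs only the upper bound on $\Gamma$ in \Hy5, and the right inequality needs only the lower bound.
\end{theorem}

\begin{proof}
If $f=Bf_0$, the substitution $u\mapsto u+f_0(t,x(t-\rho(t)))$ reduces the problem to $f=0$. By \eqref{apriori}, it changes $1+\En$ by a bounded factor. We may therefore assume $\rho(T)>0$. Also by \eqref{apriori}, $M_2(\mu)\le C(1+\En(\mu))$, so we may assume $M_2(\mu)<\infty$. The rest of the proof has six steps.

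\medskip
\noindent\textbf{Step 1: Reduction to a discrete problem.}
Choose $h_0\in(0,T)$ such that \Hy4 and \Hy5 hold for $h\le h_0$, and such that $t-r(t)$ and $t-\rho(t)$ are at most $T-h_0$ on $[0,T]$. For $q\in(0,\frac12]$ and $j\ge0$, put
\begin{gather*}
h_j=q^jh_0,\qquad t_j=T-h_j,\qquad D_j=D(h_j),\qquad\Sigma_j=\Sigma(h_j),\\
G_j=\E[\Lambda Z(T)|\F_{t_{j+1}}]-\E[\Lambda Z(T)|\F_{t_j}] .
\end{gather*}
The vector $G_j$ is $\F_{t_{j+1}}$-measurable, centred and Gaussian, with covariance $S_j=\Sigma_j-\Sigma_{j+1}$. The family $(G_k)_{k\ge j}$ is independent of $\F_{t_j}$, and its sum has covariance $\Sigma_j$.

By \Hy4, we can fix $q$ so small that $S_j\asymp D_j^2$ uniformly in $j$. If $\theta>0$, we also require
\begin{equation}\label{qsmall}
Kq^{2\alpha_i(N-s_i)}\le\tfrac12,\qquad1\le i\le n,
\end{equation}
with $K$ from Lemma \ref{stab}. From now on constants may depend on $q$, but not on $j$ or $\mu$.

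All delayed arguments are at most $t_0$. The mild equation thus gives
\begin{equation}\label{decomp}
\Lambda x(T)=V_*+\int_{t_0}^Tb(t)u(t)\,dt+\sum_{j\ge0}G_j,
\end{equation}
where $V_*$ is $\F_{t_0}$-measurable, depends only on $u|_{[0,t_0]}$, and satisfies $\E|V_*|^2\le C(1+\E\int_0^T\|u\|^2)$.

A \emph{strategy} for $\mu$ is a sequence of $\F_{t_j}$-measurable vectors $a_j$ such that $\sum_{j\ge0}(a_j+G_j)$ converges in $L^2(\Omega)$ to a vector with law $\mu$. Its cost is
\[
\mathcal C(a)=\sum_{j\ge0}h_j^{-2\theta}\,\E|D_j^{-1}a_j|^2 .
\]

A control $u$ that reaches $\mu$ yields the strategy $a_0=V_*$, $a_j=\int_{t_{j-1}}^{t_j}bu\,dt$ for $j\ge1$. The interval $[t_{j-1},t_j]$ is covered by a bounded number of intervals $[T-h,T-h/2]$ with $h\asymp h_j$. So the upper bound in \Hy5 gives $h_j^{-2\theta}|D_j^{-1}a_j|^2\le C\int_{t_{j-1}}^{t_j}\|u\|^2$. Hence $\mathcal C(a)\le C(1+\E\int_0^T\|u\|^2)$.

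Conversely, let $a$ be a strategy. Take $u=0$ before $t_0$, which fixes $V_*$. Put $\tilde a_0=a_0-V_*$ and $\tilde a_j=a_j$ for $j\ge1$, and define
\[
u(t)=b(t)^*\Gamma(h_j)^{-1}\tilde a_j\qquad\text{for }t_j\le t<t_j+h_j/2,
\]
with $u=0$ elsewhere. This control is progressively measurable. By the lower bound in \Hy5, its energy is at most $C(1+\mathcal C(a))$. When this is finite, $u$ reaches $\mu$ by \eqref{decomp}.

It remains to compare the least cost of a strategy with $\mathcal R(\mu)$.

\medskip
\noindent\textbf{Step 2: The cases $\theta\le0$.}
Let $\theta<0$. By (T1) there is a map $\mathcal T$ such that $\mathcal T(G_0)$ has law $\mu$. The strategy $a_0=0$, $a_1=\mathcal T(G_0)-G_0$, $a_{j+1}=-G_j$ for $j\ge1$, costs at most $C(1+M_2(\mu))$, because $\sum h_j^{-2\theta}<\infty$.

Let $\theta=0$. We use a discrete form of the entropy argument of \cite{Fol,Tal}. Note that $\Ent(\mu)$ and $\Ent(\mu|\gamma_{\Sigma_0})$ differ by at most $C(1+M_2(\mu))$.

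For any strategy, the conditional law of $a_j+G_j$ given the previous terms is a mixture of translates of $\gamma_{S_j}$. By convexity and the chain rule, the entropy of $(a_j+G_j)_{j\le j_0}$ relative to $(G_j)_{j\le j_0}$ is at most $\frac12\sum_j\E|S_j^{-1/2}a_j|^2$. Relative entropy does not increase under maps and is jointly lower semicontinuous. Therefore $\Ent(\mu|\gamma_{\Sigma_0})\le C\,\mathcal C(a)$.

Conversely, let $\Ent(\mu)<\infty$, and let $\pi$ be the law of the standard Gaussian sequence $(S_j^{-1/2}G_j)_j$. Let $\tilde\pi$ have density $\frac{d\mu}{d\gamma_{\Sigma_0}}(\sum_jS_j^{1/2}z_j)$ with respect to $\pi$. Then $\Ent(\tilde\pi|\pi)=\Ent(\mu|\gamma_{\Sigma_0})$. The maps given by (T3) for the finite-dimensional marginals of $\tilde\pi$ are consistent. They yield vectors $\tilde G_j$, functions of $G_0,\dots,G_j$, such that $\sum\tilde G_j$ has law $\mu$ and
\[
\sum_j\E|S_j^{-1/2}(\tilde G_j-G_j)|^2\le2\Ent(\mu|\gamma_{\Sigma_0}).
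\]
Then $a_0=0$, $a_{j+1}=\tilde G_j-G_j$ is a strategy of cost at most $C\Ent(\mu|\gamma_{\Sigma_0})$.

In the remaining steps $\theta>0$.

\medskip
\noindent\textbf{Step 3: Every strategy satisfies $\mathcal I_s(\mu)\le C(1+\mathcal C(a))$.}
Suppose that $\mathcal C(a)<\infty$, and put $\delta_j=\E|D_j^{-1}a_j|^2$. Let $p_j$ be the density of $\sum_{k\le j}a_k+\sum_{k\ge0}G_k$, and let $\psi_j=\sqrt{p_j}$. Lemma \ref{stab} applies to the pair $(p_{j-1},p_j)$, with
\[
V=\sum_{k<j}(a_k+G_k),\qquad a=a_j,\qquad G=\sum_{k\ge j}G_k .
\]
It gives $\|\psi_j-\psi_{j-1}\|_{L^2}^2\le C\delta_j$. As $\theta>0$, the sequence $\psi_j$ converges in $L^2$ to some $\psi\ge0$, and Young's inequality for sequences yields
\begin{equation}\label{nec1}
\sum_jh_j^{-2\theta}\|\psi-\psi_j\|_{L^2}^2\le C\,\mathcal C(a).
\end{equation}
Since $p_j\to\mu$ weakly, $\mu$ has the density $p=\psi^2$.

Fix $i$, and write $\varepsilon_j=h_j^{\alpha_i}$ and $J_j=J_{e_i}(p_j)$. Note that $h_j^{-2\theta}=\varepsilon_j^{-2s_i}$. By Lemma \ref{stab} and \Hy4, we have $J_0\le C$ and $J_j\le KJ_{j-1}+C\varepsilon_j^{-2N}\delta_j$. In view of \eqref{qsmall},
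\[
\varepsilon_j^{2N-2s_i}J_j\le\tfrac12\,\varepsilon_{j-1}^{2N-2s_i}J_{j-1}+Ch_j^{-2\theta}\delta_j ,
\]
and therefore
\begin{equation}\label{nec2}
\sum_j\varepsilon_j^{2N-2s_i}J_j\le C(1+\mathcal C(a)).
\end{equation}

The quotient $\partial_i^N\psi_j/\psi_j$ is a linear combination of products of factors $\partial_i^kp_j/p_j$ whose orders add up to $N$. Hence $\|\partial_i^N\psi_j\|_{L^2}^2\le CJ_j$. Moreover,
\[
\int\big|\partial_ip_j^{\frac1{2N}}\big|^{2N}\le J_j,\qquad\big|p^{\frac1{2N}}-p_j^{\frac1{2N}}\big|^{2N}\le|\psi-\psi_j|^2 .
\]
It follows that
\[
\int_{|\xi_i|\ge1/\varepsilon_j}|\hat\psi|^2d\xi+\sup_{0<t\le\varepsilon_j}\omega_i(t)\le C\big(\|\psi-\psi_j\|_{L^2}^2+\varepsilon_j^{2N}J_j\big).
\]
Multiply by $\varepsilon_j^{-2s_i}$ and sum over $j$ and $i$. By \eqref{nec1} and \eqref{nec2}, $\mathcal I_s(\mu)\le C(1+\mathcal C(a))$. This proves the left inequality in \eqref{twosided}.

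\medskip
\noindent\textbf{Step 4: A positive approximate deconvolution.}
From now on $\mu=p\,dy$ satisfies $\mathcal I_s(\mu)<\infty$, and $\psi=\sqrt p$. We construct probability densities $m_j$ such that $m_j*\gamma_{\Sigma_j}$ is close to $p$. We say that we work \emph{at scale $j$} after the change of variables $y\mapsto D_j^{-1}y$. At scale $j$ the matrix $D_j$ becomes $I$, and $\Sigma_j$, $S_j$, $D_{j+1}$ become comparable to $I$, uniformly in $j$.

Let $\kappa_j$ be the uniform probability density on $D_j[-1,1]^n$. Let $k_j$ be the product of $\kappa_j$ and a polynomial of degree less than $2N$, chosen so that
\begin{equation}\label{moments}
k_j*\gamma_{\Sigma_j}\text{ and the Dirac mass at }0\text{ have the same moments of order}<2N .
\end{equation}
This condition prescribes the moments of $k_j$ of order less than $2N$ as polynomials in $\Sigma_j$. The Gram matrix of the monomials in $L^2([-1,1]^n)$ is invertible. Working at scale $j$, we see that $k_j$ exists, that $\int k_j=1$, and that $|k_j|\le C_0\kappa_j$ with $C_0$ independent of $j$.

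The function $p*k_j$ may be negative, so we use $\kappa_j$ instead of $k_j$ near the set
\[
E_j=\{p*k_j<\tfrac12\,p*\kappa_j\}.
\]
Put $R=4(C_0+1)$ and
\begin{gather*}
\chi_j(y)=\Big(1-\frac1R\inf_{z\in E_j}|D_j^{-1}(y-z)|_\infty\Big)_+,\\
m_j=\big((1-\chi_j)p\big)*k_j+(\chi_jp)*\kappa_j ,
\end{gather*}
with $\chi_j=0$ if $E_j$ is empty. Then $\int m_j=1$. For $z$ in the support of $\kappa_j$ we have $|\chi_j(y-z)-\chi_j(y)|\le1/R$. Since $\chi_j=1$ on $E_j$,
\begin{equation}\label{pos}
m_j\ge p*\kappa_j+(1-\chi_j)\big(p*(k_j-\kappa_j)\big)-\frac{C_0+1}R\,p*\kappa_j\ge\frac14\,p*\kappa_j .
\end{equation}
Thus $m_j$ is a probability density. The kernels have integral one, bounded $L^1$ norms and shrinking supports. Hence $M_2(m_j)\le C(1+M_2(\mu))$, and $m_j\to\mu$ weakly.

We next estimate the mass $\nu_j=\int\chi_jp$. Work at scale $j$, and put $v=p^{1/(2N)}$. Let $\Delta$ be a unit lattice cube that meets $\{\chi_j>0\}$. Let $\Delta^*$ be the concentric cube of side $R'=2R+3$, and let $\bar p$ be the mean of $p$ on $\Delta^*$. The cube $\Delta^*$ contains $y_0+[-1,1]^n$ for some $y_0\in E_j$, and so
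\[
0>p*\big(k_j-\tfrac12\kappa_j\big)(y_0)\ge\tfrac12\bar p-C\int_{\Delta^*}|p-\bar p| .
\]
By H\"older's inequality,
\begin{align*}
\int_{\Delta^*}p&\le C\iint_{\Delta^*\times\Delta^*}|p(y)-p(z)|\,dy\,dz\\
&\le C\Big(\iint_{\Delta^*\times\Delta^*}|v(y)-v(z)|^{2N}dy\,dz\Big)^{\frac1{2N}}\Big(\int_{\Delta^*}p\Big)^{1-\frac1{2N}} .
\end{align*}
Therefore $\int_{\Delta^*}p\le C\iint_{\Delta^*\times\Delta^*}|v(y)-v(z)|^{2N}$. The cubes $\Delta^*$ have bounded overlap. Sum over them, split each increment of $v$ along the coordinate axes, and return to the original variables. The result is
\[
\nu_j\le C\sum_i\int_0^{R'}\omega_i(h_j^{\alpha_i}t)\,dt .
\]
Summing geometric series, we obtain
\begin{equation}\label{bad}
\sum_jh_j^{-2\theta}\nu_j\le C\sum_i\int_0^\infty\frac{\omega_i(t)}{t^{1+2s_i}}\,dt\le C(1+\mathcal I_s(\mu)).
\end{equation}

\medskip
\noindent\textbf{Step 5: The cost of one transition.}
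Let $w_j$ be the value of $\mathcal W_2^2(m_j*\gamma_{S_j},m_{j+1})$ computed at scale $j$. We show that
\begin{equation}\label{trans}
w_j\le C\int\min\big(1,|D_j\xi|^{2N}\big)|\hat\psi(\xi)|^2d\xi+C(\nu_j+\nu_{j+1}).
\end{equation}
Work at scale $j$, and write $\gamma=\gamma_{S_j}$, $\tilde S=\frac34S_j$ and $\tilde\gamma=\gamma_{\tilde S}$. As $\kappa_j$ is even, Jensen's inequality gives $\kappa_j*\gamma\ge c\gamma$. By \eqref{pos},
\begin{equation}\label{lower}
m_j*\gamma\ge c\,p*\gamma .
\end{equation}
We have
\[
m_j*\gamma-m_{j+1}=p*\ell_0+(\chi_jp)*\ell_1+(\chi_{j+1}p)*\ell_2 ,
\]
where
\[
\ell_0=k_j*\gamma-k_{j+1},\qquad\ell_1=(\kappa_j-k_j)*\gamma,\qquad\ell_2=k_{j+1}-\kappa_{j+1}.
\]
These three functions have integral zero. By \eqref{moments}, the moments of $\ell_0*\gamma_{\Sigma_{j+1}}$ of order less than $2N$ vanish, and hence so do those of $\ell_0$. Also $|\ell_k|\le Ce^{C|y|}\gamma$, so that $\int\ell_k^2/\tilde\gamma\le C$ for $k=0,1,2$.

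The Ornstein--Uhlenbeck operator $\phi\mapsto\tilde\gamma^{-1}\dv(\tilde\gamma\tilde S\nabla\phi)$ multiplies the Hermite polynomials of degree $l$ for $\tilde\gamma$ by $-l$. Expanding $\ell_k/\tilde\gamma$ in these polynomials, we find vector fields $L_k=\tilde\gamma\tilde S\nabla\phi_k$ with $\dv L_k=\ell_k$ and $\int|L_k|^2/\tilde\gamma\le C$. In particular,
\begin{equation}\label{Lk}
\int(1+|z|)^{2N}\,\frac{|L_k(z)|^2}{\gamma(z)}\,dz\le C .
\end{equation}
The expansion of $\phi_0$ contains only degrees at least $2N$. So the moments of $L_0$ of order at most $2N-2$ vanish.

Apply (T2) with $F=p*L_0+(\chi_jp)*L_1+(\chi_{j+1}p)*L_2$. By \eqref{lower}, $w_j\le C\int|F|^2/(p*\gamma)$. The Cauchy--Schwarz inequality gives
\[
|(\chi_jp)*L_1|^2\le\big((\chi_jp)*(|L_1|^2/\gamma)\big)\,(p*\gamma).
\]
Hence the second term of $F$ contributes at most $C\nu_j$. In the same way the third contributes at most $C\nu_{j+1}$.

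For the first term, put $\psi_y(z)=\psi(y-z)$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree less than $N$. Since $(\Pi\psi_y)^2$ has degree at most $2N-2$,
\[
p*L_0(y)=\int(\psi_y-\Pi\psi_y)(\psi_y+\Pi\psi_y)\,L_0\,dz .
\]
Furthermore $\int(\psi_y+\Pi\psi_y)^2\gamma\le4\int\psi_y^2\gamma=4\,p*\gamma(y)$. By the Cauchy--Schwarz inequality and Plancherel's theorem in $y$,
\begin{align*}
\int\frac{|p*L_0|^2}{p*\gamma}\,dy
&\le4\iint|(I-\Pi)\psi_y(z)|^2\,\frac{|L_0(z)|^2}{\gamma(z)}\,dy\,dz\\
&=4\iint|\hat\psi(\xi)|^2\,|(I-\Pi)\mathrm e_\xi(z)|^2\,\frac{|L_0(z)|^2}{\gamma(z)}\,d\xi\,dz ,
\end{align*}
where $\mathrm e_\xi(z)=e^{-i\xi\cdot z}$. Finally,
\[
|(I-\Pi)\mathrm e_\xi(z)|\le C(1+|z|)^N\min(1,|\xi|^N).
\]
This is immediate for $|\xi|\ge1$. For $|\xi|\le1$, subtract from $\mathrm e_\xi$ its Taylor polynomial of degree $N-1$, which $I-\Pi$ annihilates. Together with \eqref{Lk}, this proves \eqref{trans}.

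\medskip
\noindent\textbf{Step 6: Construction of the strategy.}
Since $0<s_i<N$,
\[
\sum_jh_j^{-2\theta}\min\big(1,|D_j\xi|^{2N}\big)\le C\sum_i|\xi_i|^{2s_i}.
\]
So \eqref{bad} and \eqref{trans} give $\sum_jh_j^{-2\theta}w_j\le C(1+\mathcal I_s(\mu))$.

By (T1), choose a map $\mathcal T_0$ that sends $\gamma_{S_0}$ to $m_1$. For $j\ge1$, choose a map $\mathcal T_j$ that sends $m_j*\gamma_{S_j}$ to $m_{j+1}$ and is optimal at scale $j$. Put $V_0=a_0=0$ and
\[
V_{j+1}=\mathcal T_j(V_j+G_j),\qquad a_{j+1}=V_{j+1}-V_j-G_j .
\]
By induction, $V_j$ is $\F_{t_j}$-measurable and has law $m_j$ for $j\ge1$. We have $\E|a_1|^2\le C(1+M_2(\mu))$, and $\E|D_j^{-1}a_{j+1}|^2=w_j$ for $j\ge1$. Hence $\mathcal C(a)\le C\mathcal R(\mu)$.

In particular $\sum_j\|a_j\|_{L^2(\Omega)}<\infty$, so $V_j$ converges in $L^2(\Omega)$ to $\sum_j(a_j+G_j)$. The limit has law $\lim m_j=\mu$. Thus $a$ is a strategy for $\mu$, and Step 1 gives the right inequality in \eqref{twosided}.
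\end{proof}

\begin{remark}
Some restriction on $f$, such as the one in \Hy3, is needed. Take $X=Y=\R^2$, $\sigma=Q=I$, $g=0$, $\rho=0$, and
\[
A(x_1,x_2)=(-x_1,x_1-x_2),\qquad Bu=(u,0),\qquad f(t,x)=(0,-x_1).
\]
For $\Lambda x=x_2$, conditions \Hy4 and \Hy5 hold with $\theta=\frac32-H$, but $x_2$ does not depend on $u$. For $H>\frac12$ this system also satisfies the hypotheses of \cite[Theorem 3.3]{Lak}. That statement therefore needs a further restriction, even with anticipating controls.
\end{remark}

\section{Illustrative Examples}

In this section $\varphi$ is as in \Hy1, and \Hy2 and \Hy3 are in force. We verify \Hy4 by Lemma \ref{lnd}. For \Hy5, suppose that $b(t)^*e_i=(T-t)^{l_i}b_i(t)$ with $b_i$ continuous, and that for each $l$ the vectors $b_i(T)$ with $l_i=l$ are linearly independent. Then
\begin{equation}\label{gram}
\Gamma(h)\asymp\diag(h^{2l_i+1}).
\end{equation}
Indeed, the rescaled Gramian tends to the Gram matrix of the linearly independent functions $t^{l_i}b_i(T)$ in $L^2(\frac12,1;\mathcal U)$.

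\subsection{Fully actuated systems}
If $B$ is onto, \Hy3 reduces to $r(T)>0$.

\begin{corollary}
Let $X=\R^n$ and $\Lambda=I$. Suppose that $A$ is continuous, $\sigma$ is regular, and $B$ and $\sigma(T)Q^{1/2}$ are onto. A law $\mu$ is reachable if and only if $M_2(\mu)<\infty$ and, in addition,
\begin{itemize}
\item[$i)$] nothing more, if $H>\frac12$;
\item[$ii)$] $\Ent(\mu)<\infty$, if $H=\frac12$;
\item[$iii)$] $\mu=p\,dy$ with $\sqrt p\in W^{\frac1{2H}-1,2}(\R^n)$, if $\frac17<H<\frac12$;
\item[$iv)$] $\mathcal I_{\frac1{2H}-1}(\mu)<\infty$, if $H\le\frac17$.
\end{itemize}
In case $iv)$, some laws for which $\sqrt p$ is a Schwartz function are not reachable.
\end{corollary}

\begin{proof}
Lemma \ref{lnd} and \eqref{gram}, with all $l_i=0$, give $\alpha_i=H$ and $\theta=\frac12-H$. Apply Theorem \ref{main} and Lemma \ref{roots}, noting that $\frac1{2H}-1<\frac52$ exactly when $H>\frac17$. For the last assertion take $\sqrt p=c\,y_1^2e^{-|y|^2}$. Integration over $0<y_1<t$ shows that $\omega_1(t)\ge ct^5$ for small $t$. Hence $\mathcal I_s(\mu)=\infty$ for $s\ge\frac52$.
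\end{proof}

For $H=\frac14$, the condition in $iii)$ says that the Fisher information $\int|\nabla p|^2/p$ is finite.

\subsection{Underactuated systems}
Let $X$ and $\mathcal U$ be finite-dimensional and let $A$ be smooth. Put
\[
B_l=\partial_t^l[U(T,t)B]\big|_{t=T},\qquad X_l=\ran B_0+\dots+\ran B_l,\qquad X_{-1}=\{0\}.
\]
We assume the rank condition of Silverman and Meadows \cite{SM} at time $T$: there is a least $l_*$ with $X_{l_*}=X$. For constant $A$ this is Kalman's condition.

Use as coordinates an orthonormal basis with $e_i\in X_{l_i}\cap X_{l_i-1}^\perp$. Taylor's formula gives $B^*U(T,t)^*e_i=(T-t)^{l_i}b_i(t)$, with $b_i$ smooth and $b_i(T)=\pm B_{l_i}^*e_i/l_i!$. Since $B_l^*$ is injective on $X_l\cap X_{l-1}^\perp$, \eqref{gram} holds for $\Lambda=I$.

\begin{corollary}
Assume the rank condition above.
\begin{itemize}
\item[$i)$] Let $\sigma=B\sigma_0$, with $\sigma_0$ regular and $\sigma_0(T)Q^{1/2}$ onto $\mathcal U$. Then \eqref{twosided} holds for the whole state, with $\alpha_i=H+l_i$ and $\theta=\frac12-H$.
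\item[$ii)$] Let $\sigma$ be regular, let $\sigma(T)Q^{1/2}$ be onto $X$, and let $l_*\ge1$. Put $s_*=\frac{2l_*+1}{2H}-1$. The reachable laws of the projection of $x(T)$ on $X_{l_*-1}^\perp$ are exactly those with $M_2+\mathcal I_{s_*}<\infty$. For the whole state and $s>0$, all laws with $M_2+\mathcal I_s<\infty$ are reachable if and only if $s\ge s_*$.
\end{itemize}
\end{corollary}

\begin{proof}
For $i)$, apply Lemma \ref{lnd} with $c_i=Q^{1/2}\sigma_0^*b_i$.

In $ii)$ we have $\alpha_i=H$. Put $\theta=l_*+\frac12-H>0$. By \eqref{gram}, \Hy5 holds for the projection on any nonzero subspace of $X_{l_*-1}^\perp$, and its lower bound holds for the whole state. Theorem \ref{main} gives the first assertion and the sufficiency of $s\ge s_*$.

If $s<s_*$, choose a noninteger $s'\in(s,s_*)$ and a compactly supported $w\ge0$ in $C^{s'}(\R)\setminus W^{s_*,2}(\R)$. Give one coordinate in $X_{l_*-1}^\perp$ the density $c(e^{-y^2}+w(y))^2$, and let the other coordinates be independent Gaussians. This law has $\sqrt p\in W^{s,2}$ and $\omega_i(t)\le Ct^{2N\min(s',1)}$, so $\mathcal I_s<\infty$. By Theorem \ref{main}, its non-Gaussian marginal is not reachable.
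\end{proof}

In case $ii)$, no deterministic terminal state can be reached by an admissible control. If $l_*=1$ and $H>\frac12$, then $s_*=\frac3{2H}-1<2$. The condition $\mathcal I_{s_*}<\infty$ then reads $\sqrt p\in W^{s_*,2}$, and the classical Fisher information appears at $H=\frac34$.

\subsection{A neutral heat equation}
We return to the example of \cite{Lak}, with the control confined to a subinterval:
\begin{multline*}
d\big[x(t)+g(t,x(t-\tau_1))\big]\\
=\big[\partial_\zeta^2x(t)+v(t,\cdot)x(t)+f(t,x(t-\tau_2))+\mathbf 1_{(0,\zeta_0)}u(t)\big]dt+\sigma(t)\,dB^H(t).
\end{multline*}
Here $X=\mathcal U=L^2(0,\pi)$, the boundary conditions are of Dirichlet type, $\tau_1,\tau_2>0$ and $0<\zeta_0<\pi$. The potential $v$ is continuous on $[0,T]\times[0,\pi]$ and uniformly H\"older in $t$. The noise is a real fBm with $H>\frac12$, and $\sigma:[0,T]\to X$ is continuous. We prescribe the law of the total heat in the uncontrolled part of the rod,
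\[
\Lambda x(T)=\int_{\zeta_0}^\pi x(T,\zeta)\,d\zeta ,
\]
and we assume $\Lambda\sigma(T)\neq0$. Lemma \ref{lnd} gives \Hy4 with $\alpha_1=H$.

By the comparison principle, $U(T,T-h)^*\mathbf 1_{(\zeta_0,\pi)}$ is comparable to $e^{h\partial_\zeta^2}\mathbf 1_{(\zeta_0,\pi)}$. By the method of images, on $(0,\zeta_0)$ the latter function equals
\[
\tfrac12\operatorname{erfc}\Big(\frac{\zeta_0-\zeta}{2\sqrt h}\Big)+O(e^{-c/h}).
\]
Its squared norm in $L^2(0,\zeta_0)$ is thus of order $h^{1/2}$. Hence $\Gamma(h)\asymp h^{3/2}$, and \Hy5 holds with $\theta=\frac34-H$.

Theorem \ref{main} and Lemma \ref{roots} now describe all reachable laws of $\Lambda x(T)$. Among the laws with a finite second moment, all are reachable if $H>\frac34$, and exactly those of finite entropy are reachable if $H=\frac34$. If $\frac12<H<\frac34$, the reachable ones are exactly those with a density $p$ such that $\sqrt p\in W^{\frac3{4H}-1,2}(\R)$.

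\end{document}
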